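# Warmup Turns Small Catapults into Large Ones under Polyak's Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phunyaphibarn et al. (2023) observed that Polyak's momentum with learning rate warmup produces much larger catapults than gradient descent. Their main theorem treats a ReLU scalar network at a constant learning rate, and it bounds the final sharpness by quantities measured along the trajectory. For the same network, we prove bounds that depend only on the hyperparameters and the initialization, and that cover linear warmup. With momentum $\beta$, small catapults grow as the learning rate to the power $1+16\beta/(3(1-\beta)^2)$. For $\beta$ near one, the growth ends in a macroscopic drop of sharpness or in the death of the neuron. This yields a sharp threshold for slow warmups: following the stability threshold while the learning rate grows by a factor $R$ takes $R^{(32/3+o(1))/(1-\beta)^2}$ steps.

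## 1 Introduction

Momentum and warmup are usually used together, yet little has been proved about their joint effect on the minimum that training selects. We study Polyak's heavy-ball method (PHB; Polyak, 1964),
$$
\boldsymbol w_{t+1}=\boldsymbol w_t-(1+\beta)\eta_t\nabla\mathcal L(\boldsymbol w_t)+\beta(\boldsymbol w_t-\boldsymbol w_{t-1}),\qquad \beta\in[0,1).\tag{1}
$$
Gradient descent (GD) is the case $\beta=0$. The *sharpness* is the top eigenvalue of the Hessian. With the factor $1+\beta$, the *maximum stable sharpness* (MSS) is $2/\eta_t$ for every $\beta$.

When the sharpness exceeds the MSS, the loss can spike while the sharpness falls. This is a *catapult* (Lewkowycz et al., 2020). Phunyaphibarn et al. (2023) found that under warmup GD follows the MSS through many small catapults, whereas PHB drops far below it. Their theory does not cover warmup. It also leaves open whether momentum can produce a drop of order one from an arbitrarily small initial instability.

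**Contributions.** We answer this question for their network.

- We find the size of the catapults during linear warmup, with relative error bounds uniform in $\beta$. It is proportional to $\eta^\gamma$, where $\gamma=1$ for GD and $\gamma=481$ for $\beta=0.9$ (Theorem 1).
- We prove that for $\beta$ near one this growth does not saturate. Just beyond an explicit learning rate, either the sharpness has already fallen to the level of the *final* MSS, or it converges to zero (Theorem 2).
- We deduce the sharp threshold on the length of the warmup, and a constant-factor separation between the final sharpness of PHB and of GD (Corollary 1).

## 2 The ReLU Scalar Network under Warmup

**Setting.** The loss is $\mathcal L(u,v)=\frac12u^2v^2\mathbb 1[u\ge0]$. We start (1) from rest, $(u_{-1},v_{-1})=(u_0,v_0)$, with
$$
u_0>0,\quad \eta_0u_0^2=2+\epsilon,\quad \epsilon\ge0,\quad v_0\ne0,\qquad \eta_t=\min\{\eta_0(1+\alpha t),\eta_f\}.
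$$
Let $T$ be the first time with $\eta_T=\eta_f$. A constant learning rate is the case $\alpha=0$, $\eta_f=\eta_0$.

We track $S_t=\max\{u_t,0\}^2$, the sharpness of the minimum $(u_t,0)$. It decreases to a limit $S_\infty$. We say that the neuron *dies* if $S_\infty=0$. Throughout,
$$
\kappa=\frac{1-\beta}{1+\beta},\qquad \gamma=\frac{4\kappa^{-2}-1}{3}=1+\frac{16\beta}{3(1-\beta)^2}.
$$

**Known bounds.** Take $\eta_t\equiv\eta$, suppose $u_t\geq0$ for all $t$, and let $\tau$ be the first time with $\eta u_\tau^2<2-\epsilon$. Theorem 4.1 of Phunyaphibarn et al. (2023) states that
$$
u_\infty\le\frac{C_u}{1+\eta C_v},\qquad C_u=\frac{u_\tau-\beta u_{\tau-1}}{1-\beta},\qquad C_v=\frac1\kappa\sum_{t\ge\tau}v_t^2 .
$$
They evaluate the dependence of $C_u$ and $C_v$ on $\beta$ numerically. For GD with $v_0^2=O(\epsilon)$ and $\eta=\Theta(1)$, they place $S_0-S_\infty$ between $\Omega(\epsilon)$ and $O(\sqrt\epsilon)$. They leave an upper bound for PHB open.

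## 3 Why Do Catapults Grow? Because Each One Delays the Next

This section gives the intuition. Suppose a catapult starts at $\eta S=2+\sigma$ and ends at $\eta S=2-d$. For $\beta$ near one, the velocity acquired by $u$ forces, up to small relative errors,
$$
d^2\ge\sigma^2+\tfrac43\,\sigma^3/\kappa^2.\tag{2}
$$
The warmup then raises $\eta S$ again. Meanwhile $v$ decays, and it must regrow before another catapult can start. The next starting height $\sigma'$ therefore satisfies
$$
d^2\le\sigma'^2+\sigma'^3/\kappa^2.\tag{3}
$$
Since $4/3>1$, we get $\sigma'>\sigma$ at every scale. Neither inequality involves the slope of the warmup. A slower warmup can make the first catapult smaller, but it does not stop the growth.

## 4 Theoretical Analysis

All proofs are in Appendix B. We begin with an energy bound that needs no smallness assumption. Let $\psi(x)=4x-8\log(1+x/2)=x^2+O(|x|^3)$.

**Lemma 1.** *For every $\beta$ and every schedule with $\eta_t\ge\eta_0$, either $S_\infty=0$, or $\eta_0S_\infty<2$ and*
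$$\psi(\eta_0S_\infty-2)\ge\psi(\epsilon)+4\eta_0v_0^2.$$

To describe the individual catapults, define
$$
\bar w=\frac{4\eta_0v_0^2}{\kappa^2},\quad F_0=2\kappa\alpha,\quad \rho_0^2=\epsilon^2+\bar w+F_0\log\frac{F_0}{\bar w},\quad \chi=\frac{\sqrt{F_0}}{\rho_0},\quad \rho(\eta)=\rho_0\Big(\frac{\eta}{\eta_0}\Big)^{\gamma},
$$
with $0\log0=0$, and write $\rho_t=\rho(\eta_t)$. We always have $\chi\le1$, and $\chi$ is small unless both $\epsilon^2=O(F_0)$ and $\bar w\asymp F_0$. During the warmup, a *catapult* means a maximal run of steps with $2\eta_t^2v_t^2\ge\kappa\alpha\eta_0$.

**Theorem 1 (Power law).** *There are absolute constants $c_0,C>0$ with the following property. Let $\beta\in[0,1)$, $\chi\le c_0$ and $\rho(\eta_f)\le c_0\kappa^2$. Put $\zeta_t=C(\sqrt{\rho_t}/\kappa+\chi)\le\frac14$.*

*(a) For all $t$, $|\eta_tS_t-2|\le(1+\zeta_t)\rho_t$.*

*(b) Consider a catapult that begins after an initial transient of $O(\kappa^{-1}\log(\kappa^2/\rho_0))$ steps and ends before $T-1$. It begins with $\eta_tS_t=2+(1\pm\zeta_t)\rho_t$ and ends with $\eta_tS_t=2-(1\pm\zeta_t)\rho_t$. Every stretch of the warmup from a learning rate $\eta$ to $(1+C\rho(\eta))\eta$ contains such a catapult.*

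*(c) For a constant learning rate, $\eta_0S_\infty=2-(1\pm\zeta_0)\rho_0$.*

Part (a) gives $\eta_fS_\infty\ge2-(1+\zeta_T)\rho(\eta_f)$. By (b) and the monotonicity of $S_t$, this bound is attained to leading order when the warmup stops at the end of a catapult.

Before rescaling by $\eta$, the amplitude of the sharpness around the MSS is $\rho(\eta)/\eta$. It is constant for GD and proportional to $\eta^{480}$ for $\beta=0.9$. Part (c) closes the gap between $\epsilon$ and $\sqrt\epsilon$ for GD and extends the estimate to PHB.

Theorem 1 applies up to the learning rate
$$
\eta_c=\eta_0\,(c_0\kappa^2/\rho_0)^{1/\gamma}.
$$
Our main result describes what happens beyond it.

**Theorem 2 (Collapse).** *For every $B>1$ there are $C_B,\kappa_B>0$ with the following property. Let $\kappa\le\kappa_B$, $0<\alpha\le\kappa^4$, $\chi\le c_0$ and $\rho_0\le c_0\kappa^2/2$. Put $\eta_*=(1+C_B\kappa^{1/5})\eta_c$. Let $t_*$ be the first time with $\eta_{t}\ge\eta_*$, and let $S_*=S_{t_*}$, which is the same for all $\eta_f\ge\eta_*$. Then, for all but finitely many $\eta_f\in[\eta_*,B\eta_c]$,*
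$$
S_\infty\le S_*,\qquad\text{and}\qquad S_\infty=0\ \text{ if }\ \eta_fS_*\ge2+4\sqrt\kappa .
$$

So the neuron survives only if its sharpness at time $t_*$ is already at most about $2/\eta_f$. This can be far below the MSS at that time, which is about $2/\eta_c$.

*Proof sketch.* Theorem 1 supplies a catapult of depth $\Omega(\kappa^2)$. We prove (2) and (3) from that scale on, so the depths grow geometrically. A surviving neuron admits only starting heights $O(\kappa^{4/5})$. By (3), all remaining catapults then start within a relative change $O(\kappa^{1/5})$ of the learning rate. ∎

**Corollary 1 (Sharp threshold).** *Let $\beta\to1$ with $0<\alpha\le\kappa^4$, $\epsilon^2\le\kappa\alpha$, $\alpha^{10}\le\eta_0v_0^2\le\alpha^2$ and $\kappa^2\log(1/\alpha)\to\lambda\in[0,\infty]$. Put $R=\eta_f/\eta_0$ and $R_c=e^{3\lambda/8}$.*

*(a) For fixed $R<R_c$, PHB satisfies $\sup_t|\eta_tS_t-2|\to0$. GD with the same initialization and schedule satisfies this uniformly over any bounded range of $R$.*

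*(b) Let $\lambda<\infty$ and fix $B>1$. Apart from finitely many $R\in[R_c,BR_c]$, PHB satisfies $\inf_t\eta_tS_t\le(2+o(1))R_c/R$. If $R$ is log-uniform on this interval, then for every $q\in(0,1)$,*
$$
\limsup\ \mathbb P\Big(S_\infty\ge q\cdot\frac2{\eta_f}\Big)\le\frac{\log(1/q)}{\log B}.
$$

Since $T=\lceil(R-1)/\alpha\rceil$, the threshold for fixed $R>1$ is $T=R^{(8/3+o(1))\kappa^{-2}}$. If $\log(1/\alpha)=o(\kappa^{-2})$, then $R_c=1$. For large $B$, PHB then ends at a small fraction of the MSS for most final learning rates, while GD always ends asymptotically at the MSS.

**Comparisons to Prior Works.** The bound of Phunyaphibarn et al. (2023) needs weaker smallness assumptions than Theorems 1 and 2, but it depends on the trajectory and excludes warmup. We reuse their monotonicity of $u_t$ and the look-ahead variable behind $C_u$. The energy in Lemma 1 is a logarithmic modification of their elliptical energy for GD.

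The function $E$ in the proof of Theorem 1 is, up to scaling, the first integral of the self-stabilization model of Damian et al. (2023), with warmup in place of progressive sharpening. The exponent $\gamma$ measures its failure to be conserved.

Inequality (3) comes from the classical entry–exit relation for delayed bifurcations (Neishtadt, 1987; Baesens, 1991). Itin (2026) applies that relation to the passage of momentum-type optimizers through the stability threshold. We prove the one-sided version that we need and iterate it through the nonlinear catapults.

## 5 Conclusion and Future Work

For the ReLU scalar network, warmup and momentum turn an arbitrarily small instability into a drop of sharpness of order one. We determined the rate of this amplification and the learning rate at which the drop occurs.

**Future Work.** Our results concern one neuron in exact arithmetic. Noise would limit the decay of $v$ between catapults and could change (3). The constants are not explicit, so Theorem 2 does not certify a particular value such as $\beta=0.9$. Wider networks, faster warmups and the case $\chi\asymp1$ are not treated here.

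## Appendix A. Related Works

**Catapults and Warmup.** Gilmer et al. (2022) and Kalra and Barkeshli (2024) show experimentally that warmup lowers the sharpness through instabilities. The latter describe both persistent cycles of catapults and separated catapults, and they leave a detailed analysis of momentum open.

**Edge of Stability.** Following Cohen et al. (2021), Ahn et al. (2023) analyzed the limiting sharpness of GD for a single neuron. MacDonald and Vidal (2026) prove normal forms and convergence for least squares problems near flat minima. These results concern GD with a constant learning rate.

**Momentum.** Regis and Chewi (2026) give continuous-time models of momentum methods at the edge of stability. Andreyev et al. (2026) study how momentum constrains the sharpness in stochastic training. We know of no earlier proof of the growth law or of the collapse under warmup.

## Appendix B. Proofs for Section 4

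Put
$$
s_t=\eta_tu_t^2-2,\qquad w_t=4\eta_tv_t^2,\qquad a_t=(-1)^tv_t,\qquad j_t=u_t-u_{t+1}.
$$
For a sequence $z$, let $\Delta_\pm z_t=z_{t\pm1}-z_t$ and $\hat z_t=(z_t-\beta z_{t-1})/(1-\beta)$. Let $\mathbb E$ average over the sign, with weight $1/(1+\beta)$ on $+$ and $\beta/(1+\beta)$ on $-$. Thus $\mathbb E[\pm1]=\kappa$. Define $\mathcal Dz=\mathbb E\Delta_\pm z$ and $\Gamma(y,z)=\mathbb E[\Delta_\pm y\,\Delta_\pm z]$. Then
$$
\mathcal Dz_t=\kappa(\hat z_{t+1}-\hat z_t),\qquad \mathcal D(yz)=y\mathcal Dz+z\mathcal Dy+\Gamma(y,z),\tag{4}
$$
$$
z_t=z_\tau+\frac{\beta(1-\beta^{t-\tau})}{1-\beta}(z_\tau-z_{\tau-1})+\frac1\kappa\sum_{i=\tau}^{t-1}(1-\beta^{t-i})\mathcal Dz_i .\tag{5}
$$
While $u_t>0$, the dynamics are
$$
\mathcal Da=sa,\qquad \mathcal Du=-\tfrac14wu,\qquad\text{so that}\quad j_t=\beta j_{t-1}+\tfrac{1+\beta}4w_tu_t.\tag{6}
$$
At all times $j_t\ge\beta j_{t-1}\ge0$. If $S_\infty>0$, then $\hat u_{t+1}=u_t-j_t/(1-\beta)$ decreases to $u_\infty>0$. Hence
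$$
S_\infty>0\quad\Longrightarrow\quad j_t\le(1-\beta)u_t\le 2\kappa u_t,\qquad w_t\le4\kappa,\qquad \textstyle\sum_tw_t<\infty.\tag{7}
$$

### B.1 Proof of Lemma 1

Assume $S_\infty>0$. For $\bar\eta>0$, put $x_t=\bar\eta u_t^2-2$ and $W_t=\psi(x_t)+4\bar\eta a_t^2$. Up to a constant,
$$W=4\bar\eta(u^2+a^2)-16\log u .$$
Expand $W_{t\pm1}$ around $(u_t,a_t)$ and apply $\mathbb E$. By (6), the first-order terms sum to $16(\eta_t-\bar\eta)a_t^2$. Taylor's theorem gives
$$
\mathcal DW_t\ge\big(4\bar\eta+8/u_{t-1}^2\big)\,\Gamma(u,u)_t\ge0\qquad\text{whenever }\eta_t\ge\bar\eta.\tag{8}
$$
Take $\bar\eta=\eta_0$. Since $W_{-1}=W_0$, (5) gives $W_t\ge W_0$. By (7), $v_t\to0$, so $\psi(x_\infty)\ge\psi(\epsilon)+4\eta_0v_0^2$. Finally, $x_\infty\le\epsilon$ and $\psi$ increases on $[0,\infty)$, so $x_\infty<0$. ∎

### B.2 Proof of Theorem 1

Implicit constants are absolute, and $c_0$ is chosen small after them. Put
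$$
\delta_t=\alpha\eta_0/\eta_t,\quad F_t=2\kappa\delta_t,\quad \ell=F\log(F/w),\quad E=s^2+w+\ell,\quad m=F+w .
$$
Also put $\nu_t=\rho_t/\kappa^2\le c_0$ and $\chi_t=\sqrt{F_t}/\rho_t\le\chi\rho_0/\rho_t$. We have $w+\ell\ge\max\{F,w/2\}$ and $\ell\ge-w/2$. So $s^2$, $F$, $w/2$ and $|\ell|$ are all at most $E$. In the same way, $\epsilon^2$ and $\bar w/2$ are at most $\rho_0^2$.

**Step 1: the transient.** Let $N=\log(1/\nu_0)$ and $t_0=2\lceil N/\kappa\rceil$. Since $\beta\le e^{-2\kappa}$, we have $\beta^{t_0/2}\le\nu_0^2$. Note that $a_0-a_{-1}=2v_0$. Induction using (5) and (6) gives, for $t\le t_0+1$,
$$
s_t=\epsilon+O(N\nu_0\rho_0),\qquad a_t=\frac{v_0}\kappa\Big(1-\frac{2\beta^{t+1}}{1+\beta}+O(N\nu_0)\Big),
$$
$$
j_t/u_t=O(\bar w/\kappa),\qquad a_{t+1}-a_t=\frac{v_0}{\kappa}\,O(\kappa\beta^t+\rho_0/\kappa).
$$
Also $\gamma\alpha t_0=O(N\nu_0^2)$. Hence (a) holds up to $t_0$, and $E_{t_0}=\rho_{t_0}^2(1+O(\sqrt{\nu_0}))$.

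Define $r_t=a_{t+1}/a_t-1$ and $q_t=4\kappa j_t/(w_tu_t)$. For $t_0/2\le t\le t_0$, the estimates above give $|r_t|\le K\rho_t/\kappa$ and $q_t\le K$, with an absolute $K\ge4$.

**Step 2: the velocities.** By (6),
$$
r_t=\frac{\beta r_{t-1}}{1+r_{t-1}}+(1-\beta)\frac{s_t}\kappa,\qquad q_t=\beta q_{t-1}\frac{w_{t-1}u_{t-1}}{w_tu_t}+1-\beta .
$$
Suppose that $s^2,w\le8\rho^2$ so far, and that the two bounds with $K$ hold at $t-1$. Then $s_t-s_{t-1}=O(\rho^2/\kappa)$ and $w_{t-1}u_{t-1}/(w_tu_t)=1+O(\kappa\nu)$. Therefore
$$
|r_t-s_t/\kappa|\le\beta|r_{t-1}-s_{t-1}/\kappa|+O(\nu\rho),\qquad |q_t-1|\le\beta|q_{t-1}-1|+O(\kappa\nu).
$$
Induction from $t_0/2$ gives, for $t\ge t_0-1$ and as long as $s^2,w\le8\rho^2$,
$$
r_t=s_t/\kappa+O(\nu\rho/\kappa),\qquad q_t=1+O(\nu).\tag{9}
$$
These estimates preserve the bounds with $K$, as well as $u_t>0$ and $a_t\ne0$.

**Step 3: growth of the energy.** Let $t_0\le t\le T-2$, and suppose $E\le4\rho^2$ on $[t_0,t]$. Put $\pi_\pm=\Delta_\pm u/u$ and $\mu_\pm=\Delta_\pm a/a$. By (6) and (9),
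$$
\mathbb E\pi_\pm=-\frac w4,\quad \mathbb E\mu_\pm=s,\quad \pi_\pm=\mp\frac{w}{4\kappa}(1+O(\nu)),\quad \mu_\pm=\pm\frac s\kappa+O\Big(\frac{\nu\rho}\kappa\Big).
$$
The following identities are exact:
$$
2+s_{t\pm1}=(2+s)(1\pm\delta)(1+\pi_\pm)^2,\qquad w_{t\pm1}=w(1\pm\delta)(1+\mu_\pm)^2,
$$
$$
\ell_{t\pm1}=(1\pm\delta)^{-1}\big[\ell-2F\log\big((1\pm\delta)(1+\mu_\pm)\big)\big].
$$
They give $\Delta_\pm w=O(\rho w/\kappa)$, $\Delta_\pm\ell=O(\rho F/\kappa)$, and
$$
\Delta_\pm s=\pm\frac{F-w}\kappa+O\Big(\frac{\nu m}\kappa\Big),\qquad \mathcal Ds=\Big(1+\frac s2\Big)(F-w)+O\Big(\frac{m^2}{\kappa^2}\Big).\tag{10}
$$

Write $\simeq$ for equality up to $O((\nu+\chi_t)m\rho^2/\kappa^2)$. Both $Fm$ and $|w\ell|\le F(F+w\log(8/\chi_t^2))$ are $O(\chi_tm\rho^2)$. Expanding the identities to second order and using (4), we obtain
$$
\begin{aligned}
\mathcal D(s^2)&\simeq(2s+s^2)(F-w)+\kappa^{-2}w^2, &\kappa^{-2}\mathcal D(s^3)&\simeq3\kappa^{-2}s^2(F-w),\\
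\mathcal Dw&\simeq2sw+\kappa^{-2}s^2w, &\kappa^{-2}\mathcal D(sw)&\simeq\kappa^{-2}(2s^2w-w^2),\\
\mathcal D\ell&\simeq-2sF+\kappa^{-2}s^2F-\tfrac12F\ell,\quad &\kappa^{-2}\mathcal D(s\ell)&\simeq\kappa^{-2}(F\ell-2s^2F).
\end{aligned}\tag{11}
$$
Define the corrected energy
$$
P=E+\kappa^{-2}sw+(\kappa^{-2}-\tfrac13)s^3+(\gamma+\tfrac12)s\ell .
$$
In $\mathcal DP$, the terms in $sF$, $sw$, $w^2$ and $s^2w$ cancel. The coefficient of $F\ell$ is $\gamma$, and that of $s^2F$ is $4\kappa^{-2}-1-2\gamma=\gamma$. Hence $\mathcal DP\simeq\gamma FE$.

The increments of $P$ are $O(\rho^3/\kappa)$, so $\hat P=E+O(\nu\rho^2)$ at times $t$ and $t+1$. Moreover $\rho_{t+1}^2/\rho_t^2=1+2\gamma\delta_t+O(\gamma^2\delta_t^2)$. By (4),
$$
\big|\hat P_{t+1}/\rho_{t+1}^2-\hat P_t/\rho_t^2\big|=O\big((\nu_t+\chi_t)m_t/\kappa^3\big).\tag{12}
$$

To sum (12), note that (10) gives $m\le4F-2\mathcal Ds$. On a stretch where $\rho$ at most doubles, $\sum F=O(\kappa/\gamma)$. On the same stretch, $\sum\mathcal Ds=O(\kappa\rho)$ by (4). So $\sum m=O(\kappa^3)$ there. From one doubling to the next, $\nu$ increases and $\chi\rho_0/\rho$ decreases geometrically. The sum of (12) is therefore $O(\nu_t+\chi)$. This closes the induction and proves
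$$
E_t=\rho_t^2\big(1+O(\sqrt{\nu_t}+\chi)\big)\qquad(t_0\le t\le\max\{t_0,T-1\}).\tag{13}
$$

**Step 4: parts (a) and (c).** Since $-\ell=O(\chi\rho^2)$ whenever $\ell<0$, we have
$$s^2+w\le\rho^2(1+O(\sqrt\nu+\chi))$$
on the range of (13). Any single later step changes $s^2+w$ by $O(\kappa\nu\rho^2)$.

For $t\ge\max\{t_0,T+1\}$, (10) and (11) hold with $F=\ell=0$. They give $w\le-2\mathcal Ds$ and $\mathcal D(s^2+w)=O(w\rho^2/\kappa^2)$. By (4), $\sum w=O(\kappa\rho)$, and the total change of $s^2+w$ is $O(\nu\rho^2)$. So the hypothesis of Step 2 holds forever, and (a) follows.

For a constant learning rate, the same argument gives $s_\infty^2=\rho_0^2(1+O(\sqrt{\nu_0}))$. If $s_\infty$ were positive, (9) would make $|a_t|$ eventually increasing, contrary to $w_t\to0$. This proves (c).

**Step 5: part (b).** By (9), $\log(w/F)$ changes by $(2s+O(\nu\rho))/\kappa$ per step. In the band $\frac12\le w/F\le2$, (13) gives $|s|=\rho(1+O(\sqrt\nu+\chi))$. So the band is crossed monotonically, upward when $s>0$ and downward when $s<0$. This gives the stated values at the two ends of a catapult.

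A crossing takes $O(\kappa/\rho)=O(\rho/\delta)$ steps. Outside the band, (10) shows that $s$ moves monotonically by $\Omega(\delta)$ per step. Each stay outside therefore lasts $O(\rho/\delta)$ steps, and so does the transient. In that many steps, $\eta$ changes by a factor $1+O(\rho)$ and $\rho$ by a factor $1+O(\nu)$. This proves (b). ∎

### B.3 Proof of Theorem 2

We take $\kappa\to0$. All estimates are uniform, with constants depending only on $B$ and $c_0$. Rescale $u$, $v$ and $\eta$ so that $\eta_c=1$. In this section, $\delta=\alpha\eta_0\le\kappa^4$ is the increment of the learning rate.

Put $n=\lceil\delta^{-1/3}\rceil$. Over $O(n)$ steps, $\eta$ changes by $o(\kappa^2)$. Since $\kappa n\ge\delta^{-1/12}$, the quantity $e^{-c\kappa n}$ is smaller than any fixed power of $\delta$.

We assume throughout that
$$
S_\infty>0\qquad\text{and}\qquad\eta_fS_*\ge2+4\sqrt\kappa,\tag{14}
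$$
and we show that this can hold for at most one $\eta_f$ for each value of $T$. There are finitely many values of $T$, so the theorem follows.

While $\rho$ grows from $c_0\kappa^2/2$ to $c_0\kappa^2$, the learning rate grows by a factor $2^{1/\gamma}\ge1+\kappa^2/2$. Theorem 1(b), applied with final learning rate $1$, gives a time $\tau_1$ with
$$\eta_{\tau_1}\in[\tfrac12,1],\qquad s_{\tau_1}\le-d_1,\qquad d_1=c_0\kappa^2/4 .$$
We consider only times from $\tau_1$ on, so $\frac12\le\eta_t\le B$ and $u_t\le2$. By (6),
$$
|v_t|<\delta^2\ \text{ and }\ j_{t-1}\le\delta^3\quad\Longrightarrow\quad j_t\le\delta^3.\tag{15}
$$

Call $\tau$ a *launch* of height $s_\tau$ if $|v_{\tau-2}|,|v_{\tau-1}|<\delta^2\le|v_\tau|$ and $j_{\tau-1}\le\delta^3$. Put
$$H(\sigma)=\big(\sigma^2+\tfrac43\sigma^3/\kappa^2\big)^{1/2}.$$
We use three lemmas, which are proved in Section B.4.

**Lemma B.1.** *If $|v_\tau|\ge|v_{\tau-1}|$ and $j_{\tau-1}\le\delta^3$, then $s_\tau<3\sqrt\kappa$.*

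**Lemma B.2.** *Fix $c>0$. A launch $\tau$ of height $\sigma\ge c\kappa^2$ satisfies $\sigma=O(\kappa^{4/5})$ and $s_{\tau+3n}\le-(1-o(1))H(\sigma)$.*

**Lemma B.3.** *Suppose $\tau+2n<t_*$ and $s_\tau\le-d$, where $d\ge d_1$. Then one of the following holds.*

*(i) We have $|v_{T-1}|<\delta^2$, $j_{T-1}\le\delta^3$ and $u_T\ge u_{t_*}-O(\delta^2)$.*

*(ii) There is a launch $\tau''>\tau$ of height $\sigma=\Omega(\kappa^2)$ such that*
$$d^2\le(1+o(1))(\sigma^2+\sigma^3/\kappa^2),\qquad \eta_{\tau''}-\eta_\tau=O(H(\sigma)).$$

**The cascade.** Apply Lemma B.3 to $(\tau_k,d_k)$, starting with $k=1$. In case (ii), Lemma B.2 gives a time $\tau_{k+1}=\tau''+3n$ with $s_{\tau_{k+1}}\le-d_{k+1}$, where $d_{k+1}=(1-o(1))H(\sigma)$. Since $\sigma=\Omega(\kappa^2)$, there is a constant $c'>0$ such that
$$
(1+c')d_k\le d_{k+1}=O(\kappa^{1/5}),\qquad \eta_{\tau_{k+1}}-\eta_{\tau_k}=O(d_{k+1}).
$$
Summing the geometric series gives $\eta_{\tau_{k+1}+2n}\le1+C_1\kappa^{1/5}$, with $C_1$ independent of $k$ and of $C_B$. Take $C_B=2C_1$. Then $\tau_k+2n<t_*$ in every round, so Lemma B.3 continues to apply.

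The $d_k$ are bounded, so case (i) eventually occurs. By (14), $s_T\ge4\sqrt\kappa-O(\delta^2)$.

**After the warmup.** We claim that for all $t\ge T$,
$$s_t\ge3\sqrt\kappa,\qquad j_{t-1}\le\delta^3,\qquad |v_t|<|v_{t-1}|.$$
The first two statements imply the third by Lemma B.1, and they hold at $T$. Suppose all three hold up to $t$. Then $j_t\le\delta^3$ by (15). The triangle inequality in (6) gives $\mathcal D|a|\ge s|a|$. Summing this with (4) gives $\sum_{i=T}^t|a_i|=O(\delta^2/\sqrt\kappa)$. Then (5) gives $u_T-u_{t+1}=O(\delta^2)$, which proves the claim.

Put $z_t=a_t/a_{t-1}$ for $t\ge T$. We have $|z_t|<1$ and
$$\beta/z_t=(1+\beta)(1+s_t)-z_{t+1}.$$
It follows that $0<z_t\le(1+2s_t)^{-1}\le1-\sqrt\kappa$.

Suppose two values $\eta_f<\eta_f'$ with the same $T$ both satisfy (14), and mark the second run by primes. The two runs have the same iterates up to time $T$, so $z_T=z'_T$. Moreover,
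$$
z_t-z_t'=\frac{z_tz_t'}\beta\Big[(1+\beta)(s_t'-s_t)+z_{t+1}-z_{t+1}'\Big],\qquad 0<\frac{z_tz_t'}\beta\le1-\sqrt\kappa.\tag{16}
$$
Let $h=\eta_f'-\eta_f$ and $X=\sup_t|u_t-u_t'|$. By (16), $\sup_t|z_t-z'_t|=O(\kappa^{-1/2}(h+X))$. Writing $a_t=a_{T-1}z_T\cdots z_t$, we obtain
$$\sum_{t\geq T}|a_t^2-a_t'^2|=O\big(\delta^4\kappa^{-3/2}(h+X)\big).$$
Applying (5) to $u-u'$ now gives $X=O(\delta^4\kappa^{-5/2}(h+X))$, so $X=o(h)$. Hence $s_t'>s_t$ for all $t\ge T$. Iterating (16) gives $z_T>z_T'$, a contradiction. ∎

### B.4 Proofs of the Lemmas

We keep the notation and assumptions of Section B.3. We have $\kappa^{-1}\sum_{i=1}^k(1-\beta^i)\asymp\min\{k^2,k/\kappa\}$. Applying (5) to $|a|$ and to $u$ therefore gives two facts, for $\Omega(\kappa^2)\le\sigma\le1$.

- **(G)** If $|a_t|\ge|a_{t-1}|$, then as long as $s\ge\sigma/2$, $|a|$ increases and doubles every $O(\sigma^{-1/2})$ steps.
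- **(P)** If $w=\Omega(\sigma^2)$ and $u=\Omega(1)$ for $K\sigma^{-1/2}$ consecutive steps, with $K\ge1$, then $u$ falls by $\Omega(K\sigma)$.

We also need an undamped form of the recursion for $a$. Let $b_t$ be a constant multiple of $\beta^{-t/2}a_t$. Then
$$b_{t+1}+b_{t-1}=2A_tb_t,\qquad A_t=(1+s_t)/\sqrt{1-\kappa^2}.$$
Put $M_t=(b_t+b_{t-1})/2$, $D_t=(b_t-b_{t-1})/2$ and $h_t=(A_t-1)/(A_t+1)$. The recursion becomes
$$
M_{t+1}-M_t=D_{t+1}+D_t,\qquad D_{t+1}-D_t=h_t(M_{t+1}+M_t).\tag{17}
$$

**Proof of Lemma B.1.** Take any $\bar\eta\le\eta_\tau$ for which $x_\tau\in[0,1]$, with $x$ and $W$ as in Section B.1. The hypotheses give $W_\tau-W_{\tau-1}\ge-O(\delta^3)$. By (5),
$$
W_t\ge\psi(x_\tau)-\delta^2+\frac1\kappa\sum_{i=\tau}^{t-1}(1-\beta^{t-i})\mathcal DW_i\qquad(t\ge\tau),\tag{18}
$$
and each term of the sum is nonnegative by (8).

If $s_\tau\ge3\sqrt\kappa$, choose $\bar\eta$ with $x_\tau=3\sqrt\kappa$. Since $\beta>0$, the recursion for $v$ is invertible, so $v_\tau\ne0$. By (G) and (7), $x_t\ge\kappa$ cannot hold forever. The steps of $x$ are $O(\kappa)$ by (7), so $|x_t|=O(\kappa)$ at some time. At that time, (18) gives $w_t\ge(9-o(1))\kappa$, contrary to (7). ∎

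**Proof of Lemma B.2.** Take $\bar\eta=\eta_\tau$, so that $x_\tau=\sigma<3\sqrt\kappa$. For $O(n)$ steps we have $x_t\le s_t\le x_t+o(\kappa^2)$. By (18),
$$
w_t\ge\sigma^2-x_t^2-o(\sigma^2)\qquad\text{whenever }t\ge\tau\text{ and }|x_t|\le\sigma.\tag{19}
$$
Fix $\theta\in(0,\frac14]$. Constants in this proof may depend on $\theta$.

*Step 1: crossing the MSS.* Let $t'$ be the first time after $\tau$ with $|a_t|\ge\sigma$ or $x_t<\sigma/2$. Let $t_1$ be the first time after $\tau$ with $x_t\le-(1-\theta)\sigma$. By (G),
$$t'-\tau=O(\sigma^{-1/2}\log(1/\delta))=o(n),\qquad \sum_{\tau\le t<t'}|a_t|^k=O(\sigma^{k-1/2})\quad(k=1,2).$$
On $[t',t_1)$ we have $w=\Omega(\sigma^2)$. This follows from (G) while $x\ge\sigma/2$, and from (19) afterwards. So $t_1-t'=O(\sigma^{-1/2})$ by (P).

On $[\tau,t_1)$ we have $|s|\le2\sigma$ and
$$a_{t+1}-a_t=\beta(a_t-a_{t-1})+(1+\beta)s_ta_t .$$
Since $a_\tau=O(\delta^2)$, this gives $|a_{t'}-a_{t'-1}|=O(\sigma^{3/2})$. It also shows that $|a_t|+|a_t-a_{t-1}|/\sqrt\sigma$ grows by a factor of at most $1+O(\sqrt\sigma)$ per step. Together with (6), we obtain
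$$
a_t=O(\sigma),\qquad a_t-a_{t-1}=O(\sigma^{3/2}),\qquad j_t=O(\sigma^{3/2})\qquad(\tau\le t\le t_1).\tag{20}
$$
In particular $x_{t_1}=-(1-\theta+o(1))\sigma$, and $|a_{t_1}|\asymp\sigma$ by (19).

Between $t'-1$ and $t_1$, $u$ falls by $\Omega(\sigma)$, so one of these steps has $j=\Omega(\sigma^{3/2})$. Since $j_{t+1}\ge\beta j_t$ and $\kappa\sigma^{-1/2}=O(1)$, we get $j_{t_1}=\Omega(\sigma^{3/2})$.

*Step 2: the bound on $\sigma$.* This is a discrete version of the classical adiabatic invariant argument. Take $\theta=\frac14$. We may assume $\sigma\ge\kappa^{4/5}$.

By (7), there is an interval $I$ of $\Theta(1/\kappa)$ steps, starting at $t_1$, on which $y_t=-s_t\le\frac12$. On $I$ we have $j_t=\Omega(\sigma^{3/2})\gg\delta/\kappa$. Therefore
$$
y_{t+1}-y_t=2\eta_tu_tj_t(1+O(\kappa))>0,\qquad y_t\ge\sigma/2.\tag{21}
$$
Write $A_t=\cos\omega_t$ and $p_t=\tan(\omega_t/2)$. Then $h_t=-p_t^2$ and $\omega_t\asymp p_t\asymp\sqrt{y_t}$.

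Normalize $b_{t_1}=a_{t_1}$, so that $|b_t|\asymp|a_t|$ on $I$, and put $Z_t=M_t+iD_t/p_t$. By (17),
$$
M_{t+1}+iD_{t+1}/p_t=e^{-i\omega_t}Z_t=:|Z_t|e^{-i\varphi_t}.
$$
The number $Z_{t+1}$ is obtained from this one by multiplying the imaginary part by $p_t/p_{t+1}<1$. Hence $|Z_t|\le|Z_{t_1}|\asymp\sigma$ and $w_t=O(\sigma^2)$. Summing $j_t^2-j_{t-1}^2\le O(w_tj_t)$ gives $j_t^2=O(\sigma^2(y_t+j_t))$, so $j_t=O(\sigma\sqrt{y_t})$.

Put
$$\xi_t=\frac{A_t-A_{t+1}}{1-A_t^2}\asymp\frac{y_{t+1}-y_t}{y_t}=O(\sigma/\sqrt{y_t})=o(1).$$
Then $p_{t+1}/p_t=1+\xi_t+O(\xi_t^2)$. With $J_t=p_t|Z_t|^2$, it follows that
$$
\log(J_{t+1}/J_t)=\xi_t\cos2\varphi_t+O(\xi_t^2),\qquad \varphi_{t+1}=\varphi_t+\omega_t+O(\xi_t).\tag{22}
$$

Let $f_t>0$ satisfy $f_{t+1}\ge(1-O(\kappa+\xi_t))f_t$. We claim that on any initial segment of $I$,
$$
\Big|\sum f_te^{2i\varphi_t}\Big|=O\Big(\max\frac{f_t}{\omega_t}+\sum\frac{f_t\xi_t}{\omega_t}\Big).\tag{23}
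$$
Indeed, put $Q_t=f_t/(e^{2i\omega_t}-1)$, so that $|Q_t|\asymp f_t/\omega_t$. By (22),
$$f_te^{2i\varphi_t}=Q_t(e^{2i\varphi_{t+1}}-e^{2i\varphi_t})+O(|Q_t|\xi_t).$$
In one step, $|Q|$ decreases by at most $O((\kappa+\xi_t)|Q_t|)$, and $\arg Q$ changes by $O(\xi_t)$. Since $|I|=O(1/\kappa)$, the total variation of $Q$ is bounded by the right side of (23). Summation by parts proves the claim.

The weights $f_t=\xi_t$ are admissible, by (21) and $j_{t+1}\ge\beta j_t$. For them $f_t/\omega_t=O(\sigma/y_t)$, so (23) is $O(1)$, and also $\sum\xi_t^2=O(1)$. Thus $J_t\asymp J_{t_1}\asymp\sigma^{5/2}$, and $|Z_t|^2=\Omega(\sigma^{5/2})$ on $I$.

For $f_t=1$, (23) is $O(\sigma^{-1/2})=o(1/\kappa)$. Consequently,
$$
\sum_{t\in I}M_{t+1}^2=\sum_{t\in I}|Z_t|^2\cos^2\varphi_t=\Omega(\sigma^{5/2}/\kappa).
$$
By (6), $j=\Omega(\sigma^{5/2}/\kappa)$ at the first time after $I$. Comparing with (7) gives $\sigma=O(\kappa^{4/5})$.

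*Step 3: the depth.* Return to a general $\theta$. By (6) and $j_t\ge\beta j_{t-1}$,
$$j_t^2\ge\beta^2j_{t-1}^2+(1-o(1))w_tu_tj_{t-1}.$$
We also have $1-\beta^2=(4+o(1))\kappa$ and $x_{t-1}-x_t=(2+o(1))\bar\eta u_tj_{t-1}$. By (20), the steps of $x$ up to $t_1$ are $o(\sigma)$. Iterating the inequality and using (19) gives
$$
\bar\eta\sum_{t=\tau}^{t_1+n}j_t^2\ge\frac{1-o(1)}{8\kappa}\int_{-(1-\theta)\sigma}^{\sigma}(\sigma^2-x^2)\,dx\ge\frac{(1-\theta)\sigma^3}{6\kappa}.
$$
By (8), $\mathcal DW_t\ge(8-o(1))\bar\eta\,(j_t^2+\beta j_{t-1}^2)/(1+\beta)$ for $t\ge\tau$. So (18) gives
$$W_t\ge(1-2\theta)H^2\qquad(t\ge t_1+2n),$$
where $H=H(\sigma)=o(1)$ by Step 2.

From that time on, $w_t=\Omega(H^2)$ as long as $x_t\ge-(1-2\theta)H$. By (P), this lasts $O(H^{-1/2})=o(n)$ steps. Hence $s_{\tau+3n}\le-(1-2\theta)H+o(\kappa^2)$. Since $\theta$ was arbitrary, the lemma follows. ∎

**Proof of Lemma B.3.**

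*Step 1: a bound on the oscillation.* We claim that if $-2+\frac1{2B}\le s_i\le3\sqrt\kappa$ for $t_1\le i<t_2$, then
$$
|v_{t_2}|\le\kappa^{-O(1)}(|v_{t_1}|+|v_{t_1-1}|)\exp\sum_{i=t_1}^{t_2-1}\Big[(1+o(1))\sqrt{(\kappa^2+2s_i)_+}-(1-o(1))\kappa\Big].\tag{24}
$$

Put $\mu=\kappa^{4/3}$ and $g_i=|h_i|+\mu^2$. Let $N$ and $N'$ be the values of the norm $(M^2+D^2/g_i)^{1/2}$ at times $i$ and $i+1$. By (17),
$$
N'^2-N^2=(1+h_i/g_i)(M_{i+1}+M_i)(D_{i+1}+D_i)\le\frac{g_i+h_i}{2\sqrt{g_i}}(N+N')^2 .
$$
The last fraction is at most $r=\sqrt{(h_i)_+}+\mu=o(1)$. Hence
$$\log\frac{N'}{N}\le\log\frac{1+r}{1-r}\le(1+o(1))\sqrt{(\kappa^2+2s_i)_+}+o(\kappa).$$

Changing the norm from $g_i$ to $g_{i+1}$ increases its logarithm by at most $|V_{i+1}-V_i|$, where
$$V_i=\operatorname{sign}(h_i)\log(1+|h_i|/\mu^2).$$
On the stated range, $h$ is an increasing Lipschitz function of $s$. Since $u$ decreases, $s_{i+1}-s_i\le4\delta$. So $V_{i+1}-V_i\le O(\delta/\mu^2)=o(\kappa)$. As $|V_i|=O(\log(1/\kappa))$, the total variation of $V$ is at most $o(\kappa)(t_2-t_1)+O(\log(1/\kappa))$. Together with $\sqrt\beta\le e^{-\kappa}$, this proves (24).

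*Step 2: the wait for the next launch.* Put $\tau'=\tau+2n$. On $[\tau,\tau']$ we have $s_t\le-d+o(\kappa^2)$ and $u_t^2\ge S_*\ge2/B$. By (7) and (24), $|v_t|\le\delta^K$ on $[\tau+n,\tau']$ for any fixed $K$. By (6), $j_{\tau'-1}\le\delta^3$.

Let $\tau''\le\infty$ be the first time after $\tau'$ with $|v_t|\ge\delta^2$. By (15), $j_t\le\delta^3$ on $[\tau',\tau'')$. Since $T=O(1/\delta)$, $u$ changes by $O(\delta^2)$ on $[\tau',\min\{\tau'',T\}]$. If $\tau''\ge T$, this is case (i).

Otherwise $\tau''$ is a launch, and its height satisfies $\sigma<3\sqrt\kappa$ by Lemma B.1. On $[\tau',\tau'']$, $s$ increases in steps of size $\delta u_{\tau'}^2(1+o(1))$. Apply (24) on this interval, with $K$ large. The sum in the exponent must be nonnegative. So the mean of $\sqrt{(1+2s_i/\kappa^2)_+}$ over $\tau'\le i<\tau''$ is at least $1-o(1)$.

*Step 3: the entry–exit inequality.* Put $\bar\sigma=\sigma/\kappa^2$, $\bar d=-s_{\tau'}/\kappa^2\ge(1-o(1))d/\kappa^2$, and
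$$
G(x)=\int_0^x\big(\sqrt{(1+2s)_+}-1\big)\,ds .
$$
The integrand is nondecreasing, so its left Riemann sums are at most its integral. Step 2 therefore gives
$$\bar\sigma\ge-o(1),\qquad G(\bar\sigma)\ge G(-\bar d)-o(\bar d+|\bar\sigma|).$$
The function $G$ is convex, vanishes at $0$ and is positive elsewhere. So $G(x)=\Omega(|x|)$ away from $0$. Since $\bar d=\Omega(1)$, it follows that $\bar\sigma=\Omega(1)$ and $G(-\bar d)\le(1+o(1))G(\bar\sigma)$. By convexity, $G(-d')\le G(\bar\sigma)$ for some $d'=(1-o(1))\bar d$.

For $x\ge0$ we have $G(x)\le\min\{x^2/2,\ \frac{2\sqrt2}3x^{3/2}\}$. There are two cases.

- If $d'\le1$, then $G(-d')\ge d'^2/2$, so $d'\le\bar\sigma$.
- If $d'>1$, then $G(-d')=d'-\frac13>\frac12$, so $\bar\sigma\ge1$. By Cauchy–Schwarz, $d'\le\frac13+\frac{2\sqrt2}3\bar\sigma^{3/2}\le\sqrt{1+\bar\sigma^3}$.

In both cases $d'^2\le\bar\sigma^2+\bar\sigma^3$. Finally, $\eta_{\tau''}-\eta_\tau=O(\kappa^2(\bar d+\bar\sigma))=O(H(\sigma))$. This is case (ii). ∎

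### B.5 Proof of Corollary 1

The hypotheses give $\frac12\alpha^{-1/4}\le F_0/\bar w\le\alpha^{-9}$. So $\rho_0^2\asymp\kappa\alpha\log(1/\alpha)$, $\chi\to0$ and $\rho_0/\kappa^2\to0$. Moreover,
$$
\log\frac{\eta_c}{\eta_0}=\frac1\gamma\Big(\frac12\log\frac1\alpha+O\Big(\log\frac1\kappa+\log\log\frac1\alpha\Big)\Big)\longrightarrow\frac{3\lambda}8 .
$$
For GD, the corresponding quantities are $\rho_0^2\asymp\alpha\log(1/\alpha)$, $\chi\to0$ and $\gamma=1$. Theorem 1(a) now gives (a).

For (b), apply Theorem 2 with $2B$ in place of $B$, and note that $\eta_*/\eta_0\to R_c$. For a nonexceptional $\eta_f\ge\eta_*$, either $S_\infty=0$ or
$$\eta_{t_*}S_*\le(2+4\sqrt\kappa)\,\eta_{t_*}/\eta_f=(2+o(1))R_c/R .$$
If $\eta_f<\eta_*$, then $R=(1+o(1))R_c$, and the bound holds at $t=0$.

Finally, outside an event of probability $o(1)$, the inequality $\eta_fS_\infty\ge2q$ implies $2q\le\eta_fS_*<2+4\sqrt\kappa$. Since $S_*$ does not depend on $\eta_f$, this confines $\log R$ to an interval of length $\log(1/q)+o(1)$. ∎
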